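# ASYMPTOTICALLY SHARP VARIANCE BOUNDS FOR NEAREST NEIGHBOR ESTIMATES OF ENTROPY AND INFORMATION INDEX OF FIT

Claude

*Autonomous unpublished manuscript*

□ *This article considers entropy estimates in $d$ dimensions that average an arbitrary function of each observation and its $k$ nearest neighbors, with $k$ fixed. If such an estimate is consistent under small perturbations of a continuous density and its terms have bounded second moments, its asymptotic variance exceeds the efficient variance. For large $k$ the excess is at least $\{1+o(1)\}/(2^{d+1}k)$. Quadratic polynomials in the log distances attain this constant, simultaneously for all densities that are continuous and positive on a smooth compact support. Linear combinations of Bayes estimates of quantized entropy, which are the weighted Kozachenko–Leonenko estimates, fall short by a factor exponential in $d$. For weights that omit the first three neighbors and grow subexponentially in $k$, we find their best constant exactly, and it tends to $2$ as $d\to\infty$. The results carry over to the Kullback–Leibler index of fit.*

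**Keywords** Efficiency; Kozachenko–Leonenko; Kullback–Leibler; Nearest neighbors; Quantized entropy.

**JEL Classification** C11; C13; C14; C52.

## 1. INTRODUCTION

An information index of fit can be no more precise than the entropy estimate inside it allows. Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $\mathbb R^d$ with density $f$ and entropy $H(F)=-\int f\log f$. Its discrepancy from a model $F^*$ is

$$K(F:F^*)=-E_f[\log f^*(X)]-H(F).\tag{1}$$

An efficient entropy estimate has asymptotic variance $V(f)/n$, where $V(f)=\operatorname{Var}_f\log f(X)$. When the model is true, this part of the variance cancels against the sample version of the first term in (1). Any excess over $V(f)$, called the *variance inflation*, then makes up the whole asymptotic variance of the index.

Mazzuchi et al. (2008) represented the estimate of Vasicek (1976) and several others as a quantized entropy, built from slopes computed in moving windows. They derived its posterior mean under a Dirichlet process prior. They also suggested combining the slopes from windows of different sizes, and left the choice of window to simulation. We ask how much any combination could gain when the number of observations in a window is limited.

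In $\mathbb R^d$ the natural window is the ball that reaches the $k$th nearest neighbor. The Bayes estimate then differs by a constant from that of Kozachenko and Leonenko (1987) and Singh et al. (2003). Its inflation for $k=1$ was studied by Penrose and Yukich (2013) and Delattre and Fournier (2017). Baryshnikov et al. (2009) gave variance formulas for functions of a single neighbor distance. Linear combinations were developed by Sricharan et al. (2013) and Berrett et al. (2019), and the latter proved efficiency when $k$ grows with $n$.

The closest work is Section 3.4 of Berrett et al. (2019, arXiv version). They present evidence that the unweighted estimate is inefficient for every fixed $k$, and tabulate inflations near $2/k$. On the line, Cressie (1976) found the variance of log spacing statistics, and Rao and Kuo (1984) optimized tests over functions of a single spacing of given order. I know of no earlier lower bound for all functions of the neighbors, and no determination of the best weights.

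This article solves both problems to first order in $1/k$, letting $n\to\infty$ first. The least inflation of a regular estimate is $2^{-d-1}/k$. For linear combinations, under mild conditions on the weights, it is $c_d/k$ with an explicit $c_d\to2$. The lower bound for general estimates allows unbounded supports. The other results assume a continuous positive density on a smooth compact support. All results concern variance, and none asserts that the bias is small.

Section 2 gives the lower bound. Section 3 treats linear and quadratic combinations. Section 4 applies the results to the index of fit. Section 5 describes the construction and compares the constants, and Section 6 concludes. Proofs are in the Appendix.

## 2. THE GENERAL CASE

### 2.1. Quantized Entropy and Neighbor Estimates

Let $X_{i(j)}$ be the $j$th nearest neighbor of $X_i$ in Euclidean distance, and let $v_d$ be the volume of the unit ball. Let $W_i$ be the closed ball about $X_i$ through $X_{i(k)}$, and put

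$$T_{ij}=nv_d|X_{i(j)}-X_i|^d .$$

With these windows the quantized entropy is $-\sum_iF(\{X_i\})\log\{F(W_i)/|W_i|\}$. As the strength of the Dirichlet prior tends to zero, the posterior puts Dirichlet$(1,\dots,1)$ masses on the observations. By Lemmas 2 and 3 of Mazzuchi et al. (2008), the posterior mean is

$$\frac1n\sum_{i=1}^n\log T_{ik}+\psi(n+1)-\log n-\psi(k+2),\tag{2}$$

where $\psi$ is the digamma function.

We allow any use of the data in a window. A *$k$-neighbor estimate* is a statistic

$$\widehat H_n=\frac1n\sum_{i=1}^n\phi_n(X_i,X_{i(1)},\dots,X_{i(k)}),\tag{3}$$

where $\phi_n$ is measurable. It may depend on $n$, on locations and directions, and on a best guess of the density.

### 2.2. Lower Bound

Let $\mathcal G$ consist of the densities with $E_f\log^2f(X)<\infty$ that are continuous and positive on an open set $O$ of probability one. A *perturbation* of $f$ is a function $h\in C_c^\infty(O)$ with $|h|\le1$ and $\int hf=0$. Call (3) *regular at $f$* if:

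(a) $\limsup_nE_f\,\phi_n(X_1,X_{1(1)},\dots,X_{1(k)})^2<\infty$;

(b) for each perturbation $h$ and all sufficiently small $|t|$, the estimate is consistent for entropy under the density $f(1+th)$.

No rate of convergence is required in (b).

**Theorem 1.** *There are constants $b(d,k)>0$, for $d,k\ge1$, with*

$$\lim_{k\to\infty}k\,b(d,k)=2^{-d-1},$$

*such that every $k$-neighbor estimate that is regular at $f\in\mathcal G$ satisfies*

$$\liminf_{n\to\infty}n\operatorname{Var}_f\widehat H_n\ge V(f)+b(d,k).$$

The bound holds at each density separately. A regular estimate with fixed $k$ therefore cannot be efficient even at a density for which it was designed.

The constant has a geometric source. Consistency forces the estimate to reproduce the curvature of entropy, and curvature comes from interactions between pairs of observations. Two observations interact only if they share a window. The possible partners of an observation thus fill a ball of twice the window radius, which holds about $2^dk$ points. Variance is least when the interaction is spread evenly over them.

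## 3. COMBINATIONS OF BAYES ESTIMATES

### 3.1. Quadratic Rules

For $k\ge4$, let $Z_i$ be the vector with entries $\log T_{ij}-\psi(j)$, $4\le j\le k$. The first three neighbors are omitted to meet a moment condition in the limit theorem that we use. A *quadratic rule* of order $k$ is

$$\phi(Z)=\omega'Z+\tfrac12\{Z'CZ-\operatorname{tr}(C\Psi)\},\qquad \mathbf 1'\omega=1,\quad C=C',\quad C\mathbf 1=0,\tag{4}$$

where $\Psi_{jl}=\psi'(\max(j,l))$. Its estimate is $\widehat H_n=n^{-1}\sum_i\phi(Z_i)$. The constraints make the estimate respond to changes of scale as entropy does.

Let $\mathcal F\subset\mathcal G$ consist of the densities that are continuous and positive on their support, the support being the closure of a bounded open set with $C^1$ boundary.

**Lemma 1.** *For each $d$ and each quadratic rule there is a number $\sigma^2(\phi)$ with the following property. At every $f\in\mathcal F$ the estimate is regular,*

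$$n\operatorname{Var}_f\widehat H_n\to V(f)+\sigma^2(\phi),$$

*and $\sqrt n(\widehat H_n-E_f\widehat H_n)$ is asymptotically normal with this variance.*

The next result shows that the constant in Theorem 1 cannot be raised.

**Theorem 2.** *For every $d$ there are quadratic rules $\phi^{(k)}$ of order $k$ such that*

$$\lim_{k\to\infty}k\,\sigma^2(\phi^{(k)})=2^{-d-1}.$$

These rules use distances only and do not depend on $f$. To first order in $1/k$, neither the directions of the neighbors nor a correct guess of the density can lower the variance further.

### 3.2. Linear Rules

A *linear rule* is (4) with $C=0$. Up to a constant, its estimate is a weighted combination of the Bayes estimates (2). Define

$$R_d(s)=2^{ds}\,\frac{\Gamma\!\left(\frac{d+1+ds}{2}\right)\Gamma(d+1)}{\Gamma\!\left(\frac{d+1}{2}\right)\Gamma\!\left(d+1+\frac{ds}{2}\right)},\qquad g_d(s)=2-(1+s)R_d(s),$$

and

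$$c_d=\frac12\exp\left\{\int_{-\infty}^\infty\log\left|g_d\!\left(-\tfrac12+i\tau\right)\right|^2\frac{2\,d\tau}{\pi(1+4\tau^2)}\right\}.\tag{5}$$

**Theorem 3.** *Fix $d$ and consider sequences of linear rules $\phi^{(k)}$ of order $k$ with $\log\sum_j|\omega_j^{(k)}|=o(k)$.*

*(i) Every such sequence has $\liminf_k k\,\sigma^2(\phi^{(k)})\ge c_d$.*

*(ii) Some such sequence has $k\,\sigma^2(\phi^{(k)})\to c_d$.*

*(iii) With $r_d=\frac{d+2}{2d}R_d(-\frac12)$,*

$$\tfrac12(2-r_d)^2\le c_d\le\tfrac12(2+r_d)^2 .$$

*In particular, $c_d\ge\frac12$ for $d\ge2$, and $c_d\to2$ as $d\to\infty$.*

Negative weights are allowed. The theorem covers the unweighted estimate, and it covers the weights of Berrett et al. (2019) once $k\ge4d$. Adding a quadratic term thus improves the best constant by a factor asymptotic to $2^{d+2}$.

## 4. INFORMATION INDEX OF FIT

For a specified model $f^*$, such as a maximum entropy model with given moments, estimate (1) by

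$$\widehat K_n=-\frac1n\sum_{i=1}^n\log f^*(X_i)-\widehat H_n .$$

**Theorem 4.** *Suppose that $E_f\log^2f^*(X)<\infty$, and put $V^*=\operatorname{Var}_f\log\{f(X)/f^*(X)\}$.*

*(i) If $\widehat H_n$ is a $k$-neighbor estimate regular at $f\in\mathcal G$, then $\liminf_nn\operatorname{Var}_f\widehat K_n\ge V^*+b(d,k)$.*

*(ii) If $\widehat H_n$ comes from a quadratic rule and $f\in\mathcal F$, then $n\operatorname{Var}_f\widehat K_n\to V^*+\sigma^2(\phi)$.*

Under the model $V^*=0$, so Theorems 1–3 describe the entire asymptotic variance of the index. Part (i) applies to the normal, exponential, gamma and lognormal models. Part (ii) requires a compact support.

## 5. IMPLEMENTATION AND EXAMPLES

### 5.1. Implementation

Let $B_x$ be the ball about the origin of *volume* $x$, and let $b_x=1_{B_x}/x$. For a function $p$ on $(0,\infty)$ define the radial functions

$$w_p=\int p(x)b_x\,dx,\qquad \kappa_p=\int\{2p(x)\,b_x+xp'(x)\,b_x*b_x\}\,dx .\tag{6}$$

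For $p\in C_c^\infty(0,1)$ put $\omega_j(p)=\int_{(j-1)/k}^{j/k}p$. The first three of these weights vanish for large $k$. The rules of Theorem 2 are built as follows.

1. Choose $p\in C_c^\infty(0,1)$ with $\int p=1$ and $\int x^{2/d}p(x)\,dx=-d$.
2. Choose $p_1,\dots,p_J\in C_c^\infty(0,1)$, each with integral zero.
3. Find $e_1,\dots,e_J$ by least squares, minimizing the $L^2$ norm of
$$\kappa=\kappa_p-\sum_le_l\,w_{p_l}*w_{p_l}.\tag{7}$$
4. Use (4) with $\omega=\omega(p)$ and $C=\sum_le_l\,\omega(p_l)\omega(p_l)'$.

The Appendix shows that $k\sigma^2(\phi)\to\|\kappa\|^2/2$. It also shows that a rich enough family in Step 2 brings $\|\kappa\|^2$ arbitrarily close to $2^{-d}$.

### 5.2. Examples

Table 1 evaluates the formulas of Theorems 2 and 3(iii).

**TABLE 1** Least limiting value of $k$ times the variance inflation

| $d$ | Linear rules of Theorem 3 | All regular estimates | Ratio |
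|---|---|---|---|
| 2 | at least 0.66 | 1/8 | at least 5 |
| 4 | at least 9/8 | 1/32 | at least 36 |
| 10 | at least 1.64 | 1/2048 | at least 3300 |

For comparison, Berrett et al. (2019) report inflations between 0.37 and 0.40 for the unweighted estimate with $k=5$ and $d=1,2,3,5,10$. Multiplied by $k$, these lie between 1.85 and 2.

## 6. CONCLUDING REMARKS

A window of $k$ neighbors carries an unavoidable cost in variance, asymptotic to $2^{-d-1}/k$. Reweighting the Bayes estimates of quantized entropy as in Theorem 3 leaves a cost near $2/k$ in high dimensions. Products of contrasts between window sizes, formed before averaging over the observations, close this gap.

Two limitations should be noted. First, the limits are taken in $n$, then in $k$, and only then in $d$. We have not determined how large $k$ must be before the gain appears. Second, the lower bounds apply to mean squared error as well as variance, but the upper bounds do not. The quadratic rules are consistent, yet their bias may dominate their standard deviation.

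## APPENDIX

**Proof of Theorem 1.** The argument is a second-order information inequality in the manner of Bhattacharyya (1946), applied to a localized score with the projections of Hoeffding (1948). We prove that, for every $\ell\in L^2(F)$,

$$\liminf_nn\operatorname{Var}\Big\{\widehat H_n+\frac1n\sum_i\ell(X_i)\Big\}\ge\operatorname{Var}\{\ell(X)-\log f(X)\}+b(d,k).\tag{A.1}$$

For a finite set $\mathcal Y$, let $G(\mathcal Y)$ be the sum of $\phi_n$ over its points, with neighbors taken in $\mathcal Y$. Write $G=G(\{X_1,\dots,X_n\})=n\widehat H_n$. Ties in distance have probability zero. Fix a perturbation $h$.

*Step 1. Derivatives of the mean.* In a sample of size $m$, the first point and its $k$ ordered neighbors have density

$$\frac{(m-1)!}{(m-k-1)!}\,(1-\Pi)^{m-k-1}\prod_{j=0}^kf(x_j),\tag{A.2}$$

where $\Pi=F(W)$ and $W$ is their window. For $m=n$, $\Pi$ is Beta$(k,n-k)$. Comparing moments with a gamma variable gives $Ee^{n\Pi/2}\le2^k$.

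Replacing $f$ by $f(1+th)$ multiplies (A.2), for $m=n$, by

$$\Lambda_t=\Big(1-\frac{t\int_Whf}{1-\Pi}\Big)^{n-k-1}\prod_{j=0}^k\{1+th(x_j)\}.$$

Now $|\int_Whf|\le\min(\Pi,1-\Pi)\le2\Pi(1-\Pi)$, so $|\Lambda_t|\le(1+|t|)^{k+1}e^{2|t|n\Pi}$. Hence $E|\Lambda_t|^4$ is uniformly bounded for complex $|t|\le1/16$. By (a), the polynomials $M_n(t)=E[\phi_n\Lambda_t]$ are uniformly bounded on that disk.

For small real $t$, Hölder's inequality bounds $\widehat H_n$ in $L^{3/2}$ under $f(1+th)$. By (b), its mean $M_n(t)$ therefore converges to the entropy of $f(1+th)$. Vitali's theorem gives convergence of the derivatives. Since also $M_n(t)=E[\widehat H_n\prod_i\{1+th(X_i)\}]$, we obtain

$$E[Gh(X_1)]\to-\int hf\log f,\qquad(n-1)E[Gh(X_1)h(X_2)]\to-\int h^2f.\tag{A.3}$$

*Step 2. Pairs that interact.* Put

$$D(y,y';\mathcal Y)=G(\mathcal Y\cup\{y,y'\})-G(\mathcal Y\cup\{y\})-G(\mathcal Y\cup\{y'\})+G(\mathcal Y).$$

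The terms centered at $x\in\mathcal Y$ cancel unless both $y$ and $y'$ lie in the window of $x$ in $\mathcal Y$. The terms centered at $y$ cancel unless $y'$ lies in the window of $y$ in $\mathcal Y\cup\{y\}$, and symmetrically for $y'$. So $D\ne0$ implies that some closed ball contains $y$, $y'$ and at most $k+1$ points of $\mathcal Y$.

Fix $\varepsilon\in(0,\frac12)$ and an $\varepsilon$-net $z_1,\dots,z_J$ in the closed unit ball. Let $S$ be the support of $h$. Choose $\rho_0>0$ so that $|f(x)/f(y)-1|\le\varepsilon$ whenever $y\in S$ and $|x-y|\le2\rho_0$. For $y\in S$ set

$$\rho=\min(|y-y'|/2,\rho_0),\qquad\nu=nf(y)v_d\rho^d,\qquad L=(1-\varepsilon)^{-d-3}(k+1).$$

A ball containing $y$ and $y'$ contains a ball of radius $\rho$ that contains $y$. It therefore contains one of the $J$ balls with centers $y+\rho z_j$ and radius $(1-\varepsilon)\rho$.

Define $\chi(y,y';\mathcal Y)=1$ if $\nu\le L$ or if one of these $J$ balls holds at most $k+1$ points of $\mathcal Y$. Otherwise put $\chi=0$. Then

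$$D=D\chi\qquad\text{for }y\in S.\tag{A.4}$$

Suppose that $\mathcal Y$ is a sample of size at least $n-4$ and that $n$ is large. Each of the $J$ counts has mean at least $(1-\varepsilon)^{d+2}\nu$. Chernoff's inequality gives

$$P(\chi=1)\le Je^{-c\nu}\quad\text{for }\nu>L,\qquad c=\tfrac12\varepsilon^2(1-\varepsilon)^{d+2}.\tag{A.5}$$

*Step 3. A test statistic.* Let $E_i$ integrate out $X_i$, and let $\partial_i=I-E_i$. These are commuting orthogonal projections. Put

$$u_{ij}=h(X_i)h(X_j)\,\chi(X_i,X_j;\{X_l:l\ne i,j\}),\qquad Y=\sum_{i\ne j}\partial_i\partial_ju_{ij},$$

and write $u=u_{12}$. The statistic $Y$ is orthogonal to every square integrable function of a single observation.

Expand $EY^2$ according to whether two pairs share two, one or no indices. In each inner product, the projections belonging to either pair can be applied to both factors. The Cauchy–Schwarz inequality then gives

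$$EY^2\le2n^2\|u\|_2^2+4n^3\|\partial_3u\|_2^2+n^4\|\partial_3\partial_4u\|_2^2.\tag{A.6}$$

For $y\in S$, the image under $\nu$ of the measure $nF(dy')$ on $\{|y-y'|<2\rho_0\}$ has density at most $(1+\varepsilon)2^d$. For other $y'$, $\nu$ is of order $n$, so their contribution below is exponentially small. By (A.5),

$$n\|u\|_2^2\le(1+\varepsilon)2^d\Big(L+\int_L^\infty Je^{-c\nu}d\nu\Big)+o(1).$$

The norm $\|\partial_3u\|_2$ is at most the norm of the change in $u$ caused by deleting $X_3$. Likewise $\|\partial_3\partial_4u\|_2$ is at most the norm of the mixed difference for deleting $X_3$ and $X_4$. These differences are bounded by $2$. They vanish unless $\nu>L$, every deleted point is within $2\rho$ of $X_1$, and $\chi=1$ after the deletions. Given $X_1$ and $X_2$, each deleted point is that close with probability at most $2^{d+1}\nu/n$, independently of the rest. Thus (A.5) and (A.6) give

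$$\limsup_n\frac{EY^2}{n}\le A_\varepsilon:=(1+\varepsilon)2^{d+1}L+C_{d,\varepsilon}\int_L^\infty(1+\nu)^2e^{-c\nu}d\nu.\tag{A.7}$$

The number $A_\varepsilon$ depends only on $d$, $k$ and $\varepsilon$.

*Step 4. Its covariance with the estimate.* Write $D=D(X_1,X_2;\{X_3,\dots,X_n\})$. We first show that $\|D\|_{3/2}=O(1)$.

It suffices to bound the change in $G$ when a random point is added to a sample of size $m\in\{n-2,n-1\}$. This change consists of the new terms that involve the added point, less the old terms whose windows contain it. A point is among the $k$ nearest neighbors of at most $C_dk$ others (Stone, 1977), so the number of these terms is bounded. By exchangeability, the $3/2$ moment of the change is at most a constant times

$$(k+1)E^{(m+1)}|\phi_n|^{3/2}+mE^{(m)}\big[\Pi\,|\phi_n|^{3/2}\big],$$

where the superscript is the sample size. By (A.2), these laws have density at most $(1-\Pi)^{-2}$ relative to the law for size $n$. The claim follows from (a) and Hölder's inequality, because $E[(1+n\Pi)^4(1-\Pi)^{-8}]=O(1)$.

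For fixed $y\in O$ and $y'\ne y$, the covering argument of Step 2 shows that $P\{D(y,y';\mathcal Y)\ne0\}\to0$. Hence $P(D\ne0)\to0$, and

$$\|D\|_{6/5}\le\|D\|_{3/2}\,P(D\ne0)^{1/6}\to0 .$$

Next, $f$ is bounded above and below on $S$. By (A.5), the integral of $1_S(y)P(\chi=1)^{1/6}$ against $F$, in either $y$ or $y'$, is $O(1/n)$ uniformly in the other variable. Minkowski's inequality gives $\|E_1u\|_6+\|E_2u\|_6=O(1/n)$. Therefore

$$E[D(\partial_1\partial_2u-u)]=o(1/n).$$

The last three terms of $D$ each omit $X_1$ or $X_2$. Using this and (A.4),

$$E[G\,\partial_1\partial_2u]=E[D\,\partial_1\partial_2u],\qquad E[Du]=E[Dh(X_1)h(X_2)]=E[Gh(X_1)h(X_2)].$$

It now follows from (A.3) that $E[GY]/n\to-\int h^2f$.

*Step 5. Conclusion.* Let $h_1$ be a second perturbation. Apply Bessel's inequality to $G+\sum_i\ell(X_i)$ and the orthogonal centered statistics $\sum_ih_1(X_i)$ and $Y$. The left side of (A.1) is at least

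$$\frac{\{\int(\ell-\log f)h_1f\}^2}{\int h_1^2f}+\frac{(\int h^2f)^2}{A_\varepsilon}.$$

Multiples of perturbations are dense among the centered elements of $L^2(F)$, so the first term has supremum $\operatorname{Var}(\ell-\log f)$. Since $F$ has no atoms, $h$ can approximate a centered function with values $\pm1$, so $\sup_h\int h^2f=1$.

This proves (A.1) with $b(d,k)=\sup_\varepsilon A_\varepsilon^{-1}>0$. Finally, $A_\varepsilon\ge2^{d+1}k$, and $A_\varepsilon/k\to2^{d+1}(1+\varepsilon)(1-\varepsilon)^{-d-3}$ for fixed $\varepsilon$. Hence $k\,b(d,k)\to2^{-d-1}$. ∎

The remaining proofs use the following special case of Penrose and Yukich (2013, Theorems 3.1 and 3.2). Let $\mathcal P_\lambda$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$, and let $\mathcal P_\lambda^u=\mathcal P_\lambda\cup\{u\}$. We omit the subscript when $\lambda=1$.

**Lemma 2 (Penrose and Yukich).** *Let $\xi(x,\mathcal X)$ be invariant under rigid motions and almost everywhere continuous. Suppose it is determined by the $k$ nearest neighbors of $x$ and the points within a fixed distance of $x$. Let $f\in\mathcal F$. Suppose each moment of $\xi(n^{1/d}x,n^{1/d}(\mathcal X\cup\mathcal A))$ is bounded uniformly over $n$, points $x$ of the support, and sets $\mathcal A$ of at most three points of the support. Here $\mathcal X$ is either a sample from $f$ of size between $n/2$ and $3n/2$, or a Poisson process of intensity $nf$.*

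*Then the average of $\xi$ over the rescaled sample $n^{1/d}\{X_1,\dots,X_n\}$ converges in $L^2$ to $\int E\xi(0,\mathcal P_{f(x)})f(x)\,dx$. It is asymptotically normal about its mean, and $n$ times its variance tends to $\int\Sigma_\xi(f)f-\{\int\delta_\xi(f)f\}^2$, where*

$$\Sigma_\xi(\lambda)=E\xi(0,\mathcal P_\lambda)^2+\lambda\int\big[E\,\xi(0,\mathcal P_\lambda^u)\xi(u,\mathcal P_\lambda^0)-\{E\xi(0,\mathcal P_\lambda)\}^2\big]du,$$

$$\delta_\xi(\lambda)=E\xi(0,\mathcal P_\lambda)+\lambda\int E\big[\xi(0,\mathcal P_\lambda^u)-\xi(0,\mathcal P_\lambda)\big]du.$$

Define $\sigma^2(\xi)=\Sigma_\xi(1)-\delta_\xi(1)^2$. Taking $f=b_1$ in Lemma 2 shows that this quadratic form is nonnegative. So $\sigma$ is a seminorm, and its bilinear form $\sigma(\cdot,\cdot)$ obeys the Cauchy–Schwarz inequality.

**Proof of Lemma 1.** Regard $\phi$ as a functional $\xi$, equal to zero when fewer than $k$ neighbors exist. Balls of radius $r$ centered in the support have probability comparable to $r^d$, uniformly for $r$ up to its diameter. After three points are added, the $j$th neighbor distance lies between the original $(j-3)$th and $j$th. Since $j\ge4$, the moment conditions of Lemma 2 hold.

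Under $\mathcal P$, the volumes $T_j$ of the neighbor balls about the origin are the arrival times of a unit Poisson process. Thus $EZ=0$, $\operatorname{Cov}Z=\Psi$ and $E\phi=0$. Rescaling to intensity $\lambda$ subtracts $\log\lambda$ from $\phi$, by the constraints in (4). The estimate is therefore consistent throughout $\mathcal F$. It is regular because $\mathcal F$ is closed under small perturbations.

The Mecke formula and optional stopping give $\delta_\phi(1)=E[\phi\,(k-T_k)]$. This is the derivative of $E\phi(0,\mathcal P_\lambda)$ at $\lambda=1$, which is $-1$. Scaling then yields

$$\delta_\phi(\lambda)=-1-\log\lambda,\qquad\Sigma_\phi(\lambda)=\sigma^2(\phi)+(1+\log\lambda)^2 .$$

Lemma 2 gives the stated variance and limit law. ∎

Let $I_1$ and $I_2$ be the single and double compensated Poisson integrals, defined pathwise (Last and Penrose, 2017, Chapter 12). For a symmetric kernel $q$ put $\bar q(z)=\int q(y,y+z)\,dy$. With

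$$q_p=-\int xp'(x)\,b_x\otimes b_x\,dx,$$

definition (6) reads $\kappa_p=2w_p-\bar q_p$. Unmarked norms of kernels are $L^2$ norms.

**Lemma 3.** *Fix real $e_1,\dots,e_J$ and $p,p_1,\dots,p_J\in C_c^\infty(0,1)$ with $\int p=1$ and $\int p_l=0$. The rule in Step 4 of Section 5.1 satisfies $k\sigma^2(\phi)\to\|\kappa\|^2/2$, with $\kappa$ given by (7).*

*Proof.* First take $Q=-I_1(w)+\frac12I_2(q)$, where $w$ and $q$ are bounded, continuous, compactly supported and radial in each variable. Then $EQ^2=\|w\|^2+\frac12\|q\|^2$ and $\delta_Q(1)=-\int w$. Moreover,

$$Q(0,\mathcal P^u)=-w(u)+I_1\{q(u,\cdot)-w\}+\tfrac12I_2(q).$$

Integrals of different orders are orthogonal. Substituting in the formula for $\Sigma_Q(1)$ gives

$$\sigma^2(Q)=\tfrac12\|2w-\bar q\|^2+\tfrac12\|q\|^2+\iint q(u,y)\,q(-u,y-u)\,du\,dy.\tag{A.8}$$

The last integral is at most $\|q\|^2$ in absolute value.

We now approximate $\phi$ by such a $Q$. Error bounds below hold in every $L^r$, $r<\infty$, and remain valid uniformly when one point is added to $\mathcal P$.

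Let $N(x)$ count the points in $B_x$, and put $M(x)=N(x)-x$ and $\Omega(y)=\int_y^\infty p$. Since

$$\log T_j=\int_0^\infty\big[1\{N(x)<j\}-1\{x<1\}\big]\frac{dx}x,\tag{A.9}$$

we have

$$\omega(p)'Z=\text{constant}+\int_0^\infty\{\Omega(N(x)/k)-\Omega(x/k)\}\frac{dx}x.$$

Suppose $p$ vanishes on $(0,x_0)$. By Poisson tail bounds, the ranges $x<x_0k/4$ and $x>2k$ contribute an exponentially small amount. Between them $M(x)=O(k^{1/2})$.

Expand $\Omega$ to second order and use $M(x)^2=I_2(1_{B_x}\otimes1_{B_x})+M(x)+x$. With $p^{[k]}(x)=p(x/k)/k$, this gives

$$\omega(p)'Z=-I_1(w_{p^{[k]}})+\tfrac12I_2(q_{p^{[k]}})+O(k^{-3/2}).$$

The constant is absorbed in the error because the other terms have mean zero under $\mathcal P$. The two integrals are $O(k^{-1/2})$ and $O(k^{-1})$, respectively.

The same expansion holds for each $p_l$. Write $a=w_{p_l^{[k]}}$. Then $I_1(a)^2=I_2(a\otimes a)+I_1(a^2)+\|a\|^2$, and $I_1(a^2)=O(k^{-3/2})$. So the centered square of $\omega(p_l)'Z$ is $I_2(a\otimes a)+O(k^{-3/2})$.

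It follows that $\phi=Q+\zeta$, where $E\zeta=0$ and $\zeta=O(k^{-3/2})$. The kernels of $Q$ vanish outside $B_k$ and satisfy

$$(2w-\bar q)(z)=k^{-1}\kappa(k^{-1/d}z),\qquad\|q\|^2=O(k^{-2}).$$

By (A.8), $\sigma^2(Q)=\|\kappa\|^2/(2k)+O(k^{-2})$.

It remains to bound $\Sigma_\zeta(1)$. Put $x=v_d(|u|/2)^d$. The region $x\le2k$ has volume $O(k)$, and there the integrand is $O(k^{-3})$. For $x>2k$, consider the disjoint open balls of volume $x$ about $0$ and $u$. Each holds at least $k$ points except with probability at most $e^{-x/8}$. When it does, the corresponding value of $\zeta$ is determined inside that ball. Independence, $E\zeta=0$ and Hölder's inequality bound the integrand by $O(k^{-3}e^{-x/16})$.

Thus $\sigma^2(\zeta)\le\Sigma_\zeta(1)=O(k^{-2})$. The triangle inequality for $\sigma$ completes the proof. ∎

**Lemma 4.** *Let $p$ belong to $C_c^\infty(0,1)$ or be a linear combination of gamma densities of integer shape. Put $P(s)=\int x^sp(x)\,dx$. For $\operatorname{Re}s>-1$,*

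$$\int(v_d|z|^d)^s\kappa_p(z)\,dz=\frac{P(s)g_d(s)}{1+s}.\tag{A.10}$$

*If $\mu$ is the probability measure $2\,d\tau/\{\pi(1+4\tau^2)\}$ on the line $s=-\frac12+i\tau$, then*

$$\|\kappa_p\|^2=\int|Pg_d|^2\,d\mu.\tag{A.11}$$

*Proof.* The transform in (A.10) sends $b_x$ to $x^s/(1+s)$. Let $\gamma(r)$ be the fraction of a unit ball covered by its translate through distance $r$. Then $-\gamma'(r)$ is proportional to $(1-r^2/4)^{(d-1)/2}$ on $(0,2)$. The transform of $b_x*b_x$ is

$$x^s\int_0^2r^{ds}\gamma(r)\,d(r^d)=\frac{x^s}{1+s}\int_0^2r^{d+ds}\{-\gamma'(r)\}\,dr=\frac{x^sR_d(s)}{1+s}.$$

The last step is a beta integral, normalized by its value $1$ at $s=0$. Since $\int x^{1+s}p'=-(1+s)P(s)$, (A.10) follows.

In the variable $t=v_d|z|^d$, Lebesgue measure becomes $dt$. The Plancherel theorem for the Mellin transform then gives (A.11). ∎

**Lemma 5.** *The closed span in $L^2$ of the functions $w_p*w_p$, with $p\in C_c^\infty(0,1)$ and $\int p=0$, contains every radial function in $L^2(B_{2^d})$ that is orthogonal to $1$ and $|z|^2$.*

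*Proof.* Let $\varphi\in L^2(B_{2^d})$ be radial and orthogonal to all these functions. It suffices to show that $\varphi$ is a combination of $1$ and $|z|^2$.

As functions of $t$, the $w_p$ are exactly the smooth functions with support in $[0,1)$ that are constant near zero and have integral zero; take $p(t)=-tw'(t)$. By density, $\varphi$ is orthogonal to $a*a$ for every radial $a\in L^2(B_1)$ with integral zero. Taking $a=\Delta\alpha$ gives

$$\langle\varphi,\Delta^2(\alpha*\alpha)\rangle=0\tag{A.12}$$

for every smooth radial $\alpha$ supported inside $B_1$.

Let $\beta$ be a radial mollifier of radius $\varepsilon$, and define $\alpha_r$ by its Fourier transform $\hat\alpha_r(y)=\hat\beta(y)\cos(r|y|)$. By finite propagation speed for the wave equation, $\alpha_r$ is supported within radius $|r|+\varepsilon$.

Let $\vartheta$ be smooth, radial and supported inside $B_{2^d}=2B_1$. Then $\hat\vartheta(y)=\int\vartheta(z)\cos(z_1|y|)\,dz$. The double angle formula gives

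$$\vartheta*\beta*\beta=\int\vartheta(z)\{2\alpha_{z_1/2}*\alpha_{z_1/2}-\beta*\beta\}\,dz.$$

For small $\varepsilon$, (A.12) applies to every term on the right. Letting $\varepsilon\to0$ gives $\langle\varphi,\Delta^2\vartheta\rangle=0$.

Since $\varphi$ is radial, averaging over orthogonal transformations extends this to all test functions. So $\varphi$ is biharmonic in the open ball, and hence smooth. The function $\Delta\varphi$ is radial and harmonic, so it is constant. Therefore $\varphi$ is a combination of $1$ and $|z|^2$. ∎

**Proof of Theorem 2.** Choose $p$ as in Step 1 of Section 5.1, so that $P(0)=1$ and $P(2/d)=-d$. We have $g_d(0)=1$, and $g_d(2/d)=-4/d$ because $R_d(2/d)=2$. At $s=0$ and $s=2/d$, the right side of (A.10) therefore equals $2^{ds}/(1+s)$, which is the transform of $b_{2^d}$.

Thus $\kappa_p-b_{2^d}$ is radial, vanishes outside $B_{2^d}$, and is orthogonal to $1$ and $|z|^2$. By Lemma 5, the function $\kappa$ in (7) can be made arbitrarily close in $L^2$ to $b_{2^d}$, whose squared norm is $2^{-d}$. Lemma 3 and a diagonal choice give rules with $k\sigma^2(\phi^{(k)})\to2^{-d-1}$. ∎

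**Proof of Theorem 3.** We begin with (iii). On $\operatorname{Re}s=-\frac12$ put $y=(d+1+ds)/2$, so that $|1+s|\le2|y|/d$. The ratio $\Gamma(y+1)/\Gamma(y+\frac{d+1}2)$ is constant for $d=1$ and is a multiple of a beta integral for $d>1$. Its modulus on the line is therefore largest at the real point. This gives $|(1+s)R_d(s)|\le r_d$.

The duplication formula gives $R_d(-1)=1$. By the Cauchy–Schwarz inequality in the integral for $R_d$,

$$R_d(-\tfrac12)^2\le R_d(0)R_d(-1)=1 .$$

Hence $r_d\le\frac32$ for all $d$, and $r_d\le1$ for $d\ge2$. On the line,

$$0<2-r_d\le|g_d|\le2+r_d.\tag{A.13}$$

Stirling's formula gives $r_d^{1/d}\to(16/27)^{1/4}<1$. This proves (iii).

(i) For a linear rule put $p(x)=\sum_j\omega_jx^{j-1}e^{-x}/(j-1)!$. By (A.9), the expected change in $\phi$ on adding $u$ to $\mathcal P$ is $-w_p(u)$. The expected mixed difference on adding $u$ and $y$ is $q_p(u,y)$.

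Let $a$ be radial, continuous and compactly supported, and consider the functional $\xi=I_1(a)$. The Mecke formula gives $E[\phi\xi]=-\langle w_p,a\rangle$ and

$$E[\phi(0,\mathcal P^u)\xi(u,\mathcal P^0)]=-w_p(u)a(u)+\int\{q_p(u,y)-w_p(y)\}\,a(y-u)\,dy.$$

Integrate over $u$, add $E[\phi\xi]$, and subtract $\delta_\phi(1)\delta_\xi(1)=-\int w_p\int a$. The result is $\sigma(\phi,\xi)=-\langle\kappa_p,a\rangle$. By (A.8), $\sigma^2(\xi)=2\|a\|^2$. The Cauchy–Schwarz inequality and a supremum over $a$ yield

$$\sigma^2(\phi)\ge\tfrac12\|\kappa_p\|^2=\tfrac12\int|Pg_d|^2\,d\mu.\tag{A.14}$$

What remains is a form of Szegő's extremal problem (Garnett, 1981). Note that $\mu$ is the harmonic measure of the half-plane $\operatorname{Re}s>-\frac12$ at $s=0$.

Let $L=(1+\varepsilon)k$ and $P_L(s)=\int_0^Lx^sp(x)\,dx$. For $-\frac12\le\operatorname{Re}s\le0$,

$$|P(s)-P_L(s)|\le\Pr\{\operatorname{Gamma}(k)>L\}\sum_j|\omega_j|.$$

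This is exponentially small in $k$, by the assumption on the weights. In particular $P_L(0)\to1$.

The function $L^{-s}P_L(s)$ is bounded and analytic in the half-plane, and $|L^{-s}|^2=L$ on its boundary. Jensen's inequality, followed by subharmonicity of the log modulus, gives

$$L\int|P_Lg_d|^2d\mu\ge2c_d\exp\int\log|L^{-s}P_L|^2d\mu\ge2c_d|P_L(0)|^2 .$$

With (A.13) and (A.14), this shows that $\liminf k\sigma^2(\phi^{(k)})\ge c_d/(1+\varepsilon)$. Let $\varepsilon\to0$.

(ii) Let $g_o$ be the outer function in the half-plane with boundary modulus $|g_d|$. By (A.13), both $g_o$ and $1/g_o$ are bounded. By (5), $|g_o(0)|^2=2c_d$. Put $P^*=g_o(0)/g_o$. Then $P^*(0)=1$ and $\int|P^*g_d|^2d\mu=2c_d$.

By the Paley–Wiener theorem, $P^*(s)/(1+s)=\int_0^1t^sw^*(t)\,dt$ for some $w^*\in L^2(0,1)$ with integral one. This function is real because $|g_d|$ is even in $\tau$.

Approximate $w^*$ in $L^2$ by functions $w_p$ with $p\in C_c^\infty(0,1)$ and $\int p=1$. The transform of $w_p$ is $P(s)/(1+s)$, so $P\to P^*$ in $L^2(\mu)$. By (A.11), $\|\kappa_p\|^2\to2c_d$.

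Now apply Lemma 3 with no quadratic term. For each $p$ we have $\sum_j|\omega_j(p)|\le\int|p|$. A sufficiently slow diagonal choice therefore satisfies the condition on the weights and attains $c_d$. ∎

**Proof of Theorem 4.** Part (i) is (A.1) with $\ell=\log f^*$.

For (ii), consider the linear functionals $\ell\mapsto\operatorname{Cov}\{\widehat H_n,\sum_i\ell(X_i)\}$. They are uniformly bounded on $L^2(F)$ by Lemma 1, and they vanish on constants. By (A.3) they converge to $-\operatorname{Cov}(\log f,\ell)$ when $\ell$ is a perturbation, and hence for all $\ell\in L^2(F)$. Take $\ell=\log f^*$ and expand the variance of $\widehat K_n$. ∎
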